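\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{remark}{\bfseries Remark}
\newtheorem{example}{\bfseries Example}
\newtheorem{prop}{\bfseries Proposition}

\begin{document}

\title{\LARGE \bf A Short Proof of Quantized Average Consensus via\\
Event-Triggered Mass Summation, with a Corrected Time Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the mass summation algorithms of Rikos and Hadjicostis, in which
agents on a static, strongly connected digraph compute the exact average of
their integer initial values as a ratio of two integers. We give a
three-paragraph proof that the deterministic event-triggered algorithm
converges in finite time, and a similarly short proof that the randomized
algorithm does so with probability one. The original theorem also asserts that
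the deterministic algorithm needs at most $n^5$ steps on $n$ nodes. We show
that this assertion is false: for a suitable digraph, transmission order and
set of initial values, at least $3\cdot 2^{n-2}-1$ steps are needed. In its
place we prove that all ratios are permanently correct after $2n^2\Delta^d$
steps, where $\Delta$ is the largest out-degree and $d$ is the diameter, and
after $4mn^2\le n^5$ steps if the digraph is balanced and has $m$ edges.
\end{abstract}

\section{INTRODUCTION}

Many coordination tasks require the agents of a network to agree on a value
while talking only to their neighbors \cite{OM}. In \textit{distributed
averaging}, this value is the mean of the agents' initial data \cite{XB}.
Digital links and memories call for protocols that work with integers
\cite{KBS,CI}, and the cost of communication favors protocols that transmit
only when a local event occurs \cite{SDJ}.

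Rikos and Hadjicostis \cite{RH18} met both requirements with \textit{mass
summation}: pairs of integers travel through the network and are added when
they meet. Their main result is that, on any static, strongly connected
digraph, every node obtains the exact average in finite time. It is proved for
a randomized algorithm \cite[Prop.~2]{RH18}, and is stated without proof,
together with a bound of $n^5$ steps, for a deterministic one
\cite[Prop.~3]{RH18}. Extended treatments appeared in \cite{RH20,RH21}, and
the bound used in later work is $nm^2$, where $m$ is the number of edges (see
the statement in \cite{RCJH}). This line of work introduced the
\textit{leading mass}, the largest pair present at a given step (see, e.g.,
\cite{RHJ}), and the observation that the deterministic algorithm never holds
it back.

In this paper we look instead at the largest pair of the \textit{entire
execution}. This pair is never held back and is never added to anything, and
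these two facts force every other pair to equal it eventually. The resulting
proof (Proposition~\ref{det}) does not track mergers or changes of the leading
mass, needs no estimate of travel times, and does not distinguish between full
and partial summation. We also shorten the proof for the randomized algorithm
(Proposition~\ref{rand}). Both convergence statements are obtained in their
original generality.

We do not prove the bound $n^5$ for all strongly connected digraphs, because
it is false, as is the bound $nm^2$ (Proposition~\ref{lower}). We prove an
exponential bound in its place, and recover $n^5$ for balanced digraphs, which
include all networks with bidirectional links (Proposition~\ref{upper}).

Round-robin forwarding is known elsewhere as \textit{rotor routing}, and we
borrow from that literature the argument that a rotor walk reaches every node
\cite[Lemma~3.6]{HLMPPW}, the binary counter and the counting of visits along
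a path \cite[Fig.~1, Lemma~2]{DGKMW}, and the counting of traversals across a
cut, in the manner of \cite{YWB}. Everything we use is proved below.

\section{PRELIMINARIES}

The network is a static, strongly connected digraph
$\mathcal{G}_d=(\mathcal{V},\mathcal{E})$ without self-edges, with nodes
$v_1,\dots,v_n$ ($n\ge2$) and $m$ edges. We write $\mathcal{N}_j^+$ for the
set of out-neighbors of $v_j$, $\Delta$ for the largest out-degree, and
$d\le n-1$ for the diameter. The digraph is \textit{balanced} if the in-degree
of each node equals its out-degree. In that case, summing over the nodes of
any set $U\subseteq\mathcal{V}$ shows that equally many edges enter and leave
$U$.

Pairs of integers are added componentwise and compared lexicographically:
$(z,y)\ge(z',y')$ if $z>z'$, or if $z=z'$ and $y\ge y'$.

\section{PROBLEM FORMULATION}

Node $v_j$ is given $y_j[0]\in\mathbb{Z}$. Let $S=\sum_j y_j[0]$ and $q=S/n$.
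At step $k$, node $v_j$ \textit{holds} a mass $\mu_j[k]=(z_j[k],y_j[k])$ and
has a state $\sigma_j[k]=(z^s_j[k],y^s_j[k])$, where
$$
\mu_j[0]=\sigma_j[0]=(1,y_j[0]).
$$
Its estimate of the average is $q^s_j[k]=y^s_j[k]/z^s_j[k]$.

In both algorithms, at step $k$ each node either keeps its mass or transmits
all of it to one out-neighbor. Then $\mu_j[k+1]$ is the sum of what $v_j$ kept
and what was sent to it, so that
\begin{equation}\label{cons}
\textstyle\sum_{j=1}^n \mu_j[k]=(n,S)\quad\text{for all } k .
\end{equation}
Each mass is the sum of a subset of the initial masses. Hence only finitely
many values occur. Also, a nonzero mass has $z\ge1$, so adding it to a pair
makes that pair strictly larger.

The goal is to show that there are $k_0$ and a positive integer $\alpha$ with
\begin{equation}\label{goal}
\sigma_j[k]=(n/\alpha,\,S/\alpha)\quad\text{for all } j
\text{ and all } k\ge k_0 .
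\end{equation}
In particular, $q^s_j[k]=q$ for all $j$ and all $k\ge k_0$.

\section{RANDOMIZED QUANTIZED AVERAGING ALGORITHM}

We first recall the randomized algorithm of \cite{RH18}.

\smallskip\noindent
\textbf{Algorithm 1.} At each step, each node $v_j$ selects a destination
$v_l\in\mathcal{N}_j^+\cup\{v_j\}$ for its mass, with a fixed probability
$b_{lj}>0$ and independently of all other selections. (A node that selects
itself keeps its mass.) It sets $\sigma_j[k+1]=\mu_j[k+1]$ if
$z_j[k+1]\ge z_j^s[k]$, and otherwise retains its state.
\smallskip

\begin{prop}\label{rand}
For every strongly connected digraph and all integer initial values,
Algorithm~1 satisfies (\ref{goal}) with $\alpha=1$, with probability one.
\end{prop}

\begin{proof}
Fix the following finite sequence of selections. For $n-1$ steps, $v_1$
selects itself and every other node selects its successor on a shortest path
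to $v_1$. After that, the selections trace, one edge per step, a closed walk
from $v_1$ through all nodes, while the nodes not involved in a step select
themselves. Wherever the masses start, the first part gathers them at $v_1$,
and the second carries their sum $(n,S)$ to every node.

Cut time into blocks of the length of this sequence. The blocks match it
independently and with the same positive probability, so with probability one
some block does. During that block every node adopts the state $(n,S)$, since
$z_j^s\le n$. Afterwards the only masses are $(n,S)$ and $(0,0)$, so no state
changes.
\end{proof}

\begin{remark}
The proofs in \cite{RH18,RH20} also steer masses together with positive
probability, but two at a time. Steering all of them at once removes the need
to count masses or mergers.
\end{remark}

\section{EVENT-TRIGGERED QUANTIZED AVERAGING ALGORITHM}

In the deterministic algorithm of \cite{RH18}, every node transmits at step
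$0$. At step $k\ge1$, node $v_j$ copies its mass into its state and transmits
it if one of two event conditions holds. Together, these conditions say that
$\mu_j[k]\ge\sigma_j[k-1]$. The algorithm can therefore be restated as follows.

\smallskip\noindent
\textbf{Algorithm 2.} The state of a node is the largest mass it has held so
far,
$$
\sigma_j[k]=\max_{0\le t\le k}\mu_j[t],
$$
and $v_j$ transmits at step $k$ if and only if $\mu_j[k]=\sigma_j[k]$. Each
node fixes an arbitrary order of its outgoing edges, and its successive
transmissions use them cyclically in this order (round-robin).
\smallskip

\begin{example}\label{ex}
For $n\ge3$, take the \textit{forward} edges $v_j\to v_{j+1}$ ($1\le j<n$)
and the \textit{backward} edges $v_j\to v_1$ ($1<j\le n$). Nodes with both
put the forward edge first, and $y_j[0]=j$. At step $1$, node $v_1$ holds
$(1,n)$ and transmits it, while every other node $v_j$ holds $(1,j-1)<(1,j)$
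and waits. Table~\ref{tab} follows the moving mass for $n=4$. From step $16$
on, every node has $q_j^s=10/4=q$.
\end{example}

\begin{table}[h]
\caption{The Moving Mass in Example~\ref{ex} for $n=4$}
\label{tab}
\centering
\begin{tabular}{|c||l|c|}
\hline
Steps $k$ & Successive holders & Mass $(z,y)$\\
\hline
$1$ & $v_1$ & $(1,4)$\\
$2$--$4$ & $v_2,v_1,v_2$ & $(2,5)$\\
$5$--$10$ & $v_3,v_1,v_2,v_1,v_2,v_3$ & $(3,7)$\\
$11$--$16$ & $v_4,v_1,v_2,v_1,v_2,v_3$ & $(4,10)$\\
\hline
\end{tabular}
\end{table}

We now prove the main result.

\begin{prop}\label{det}
For every strongly connected digraph, all integer initial values and all edge
orders, Algorithm~2 satisfies (\ref{goal}). Thus, after finitely many steps,
every node has the exact average and keeps it.
\end{prop}

\begin{proof}
Let $M$ be the largest mass that occurs in the entire execution. Since no mass
exceeds $M$,
\begin{itemize}
\item[(a)] a node that holds $M$ transmits it, and from then on has state $M$
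and transmits nothing but $M$;
\item[(b)] a node to which $M$ is sent holds exactly $M$ at the next step.
\end{itemize}

So once $M$ appears, some node holds it at every step, and the set $A$ of
nodes that hold $M$ infinitely often is nonempty. By (a) and the round-robin
rule, a node of $A$ sends $M$ to each of its out-neighbors infinitely often,
and by (b) these belong to $A$. Strong connectivity gives $A=\mathcal{V}$.
Hence, by (a), from some step $k_0$ on, all states and all messages equal $M$.

Suppose that at step $k_0$ some node holds a nonzero mass other than $M$. It
keeps this mass until a message arrives, and one does arrive, because the node
is in $A$. That message is $M$, so the sum exceeds $M$, a contradiction. Thus
all nonzero masses at step $k_0$ equal $M$. If there are $\alpha$ of them,
then $\alpha M=(n,S)$ by (\ref{cons}), which proves (\ref{goal}).
\end{proof}

\begin{remark}
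The cases $\alpha=1$ and $\alpha>1$ are the full and partial mass summation of
\cite{RH18}. The only property of the round-robin rule used above is that a
node that transmits infinitely often uses each outgoing edge infinitely often.
\end{remark}

\section{CONVERGENCE TIME RESULTS}

The proof of convergence is complete, and this section concerns only the
number of steps. We first show that no polynomial in $n$ bounds it in general.

\begin{prop}\label{lower}
In Example~\ref{ex}, for every $n\ge3$, we have $q=(n+1)/2$ but
$$
q_n^s[k]=n\quad\text{for all } k<3\cdot2^{n-2}-1 .
$$
\end{prop}

\begin{proof}
At each step $k\ge1$ exactly one node transmits, and its mass is the largest
that has occurred so far. This is true at step $1$. If it is true at step $k$,
then at step $k+1$ the recipient holds the largest mass so far and transmits,
while every other node has zero mass or is still waiting as at step $1$. The
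transmissions therefore form a single walk starting at $v_1$.

Let $K$ be the step at which this walk first arrives at $v_n$. Before then
$v_n$ has state $(1,n)$, so $K$ is finite by Proposition~\ref{det}. Let $N_j$
count the transmissions of $v_j$ at steps $1,\dots,K-1$. For $1<j<n$ they
alternate between backward and forward. The first is backward, since the
forward edge was used at step $0$. The last is forward, since every path from
$v_1$ to $v_n$ passes through $v_j$. So exactly half are forward.

The only edge into $v_{j+1}$ comes from $v_j$. Hence $N_{n-1}=2$,
$N_j=2N_{j+1}$ for $1<j<n-1$, and $N_1=N_2$. It follows that
$$
K=1+\sum_{j=1}^{n-1}N_j=1+2^{n-2}+(2^{n-1}-2),
$$
which equals $3\cdot2^{n-2}-1$.
\end{proof}

\begin{remark}
For $n=24$ we get $K=12{,}582{,}911$, whereas $n^5=7{,}962{,}624$. This
refutes the bound in \cite[Prop.~3]{RH18}. For $n=14$ we have $m=26$ and
$K=12{,}287$, whereas $nm^2=9{,}464$. Accepting $\lfloor q\rfloor$ or
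$\lceil q\rceil$ as an answer would not help, since $n>\lceil q\rceil$.
\end{remark}

Valid bounds follow by running the proof of Proposition~\ref{det} on a finite
interval.

\begin{prop}\label{upper}
For every strongly connected digraph, all integer initial values and all edge
orders, Algorithm~2 gives $q_j^s[k]=q$ for every $j$ and
\begin{itemize}
\item[(i)] every $k\ge 2n^2\Delta^d$;
\item[(ii)] every $k\ge4mn^2$, and hence every $k\ge n^5$, if the digraph is
balanced.
\end{itemize}
\end{prop}

\begin{proof}
Let $T=n\Delta^d$ in case (i) and $T=2mn$ in case (ii). The number of nonzero
masses never increases, and it drops whenever two of them are added, so such
additions happen at no more than $n-1$ steps. Hence, for some
$a\in\{0,2T,\dots,2(n-1)T\}$, the multiset of nonzero masses is the same at
all steps in $[a,a+2T]$. Let $M$ be its largest element and $\alpha$ the
multiplicity of $M$. The largest mass present never decreases, so no mass up
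to step $a+2T$ exceeds $M$. Thus (a) and (b) hold up to that step.

\textit{Claim: for $b\in\{a,a+T\}$, every node holds $M$ at some step in
$[b,b+T]$.}

Given the claim, all states equal $M$ at step $a+T$. A node that then held a
nonzero mass other than $M$ would keep it unchanged through step $a+2T$,
contrary to the claim. So $\alpha M=(n,S)$, and from step $a+T\le2nT$ on, all
nonzero masses and all states are positive multiples of $M$. They all have
ratio $q$, as required. For the last part of (ii), note that
$4m\le4n(n-1)\le n^3$.

\textit{The claim in case (i).} The interval $[b,b+T-n]$ contains
$n(\Delta^d-1)+1$ steps, so some node holds $M$ at least $\Delta^d$ times in
it. Suppose a node holds $M$ at least $\Delta^r$ times in $[b,t]$, where
$r\ge1$ and $t<b+T$. By (a), these are consecutive transmissions of that node.
By the round-robin rule and (b), each of its out-neighbors holds $M$ at least
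$\Delta^{r-1}$ times in $[b,t+1]$. At most $d<n$ applications of this fact
reach any given node.

\textit{The claim in case (ii).} Let $f(e)$ count the transmissions of $M$
over edge $e$ at steps $b,\dots,b+T-1$, so that $\sum_e f(e)=\alpha T$. Let
$g_j$ be the maximum of $f$ over the outgoing edges of $v_j$. By (a) and the
round-robin rule, each of these edges has $f\ge g_j-1$.

Let $s<t$ be consecutive elements of the set $\{g_1,\dots,g_n\}$, and let
$U=\{v_j: g_j\ge t\}$. The same number $c\ge1$ of edges leave and enter $U$.
Those leaving have $f\ge t-1$, and those entering have $f\le s$. The net
number of copies of $M$ that leave $U$ is at most $\alpha$, so
$c(t-1-s)\le\alpha$, and $t-s\le\alpha+1\le2\alpha$. If some node $v_l$ never
held $M$ in $[b,b+T]$, then $g_l=0$, and so $\max_j g_j\le2\alpha(n-1)$. This
would give $\alpha T\le2\alpha m(n-1)$, contradicting $T=2mn$.
\end{proof}

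\begin{remark}
For strongly connected digraphs with $n\ge3$ nodes and out-degrees at most
two, Propositions~\ref{lower} and~\ref{upper} place the worst-case number of
steps between $\frac34 2^n-1$ and $n^2 2^n$.
\end{remark}

\begin{remark}
Proposition~\ref{upper} bounds the time after which all estimates are exact
forever. It does not bound the step $k_0$ in (\ref{goal}): copies of $M$ may
still meet later, which changes the stored pairs but not their ratios.
\end{remark}

\section{CONCLUSIONS}

Finite-time convergence of event-triggered mass summation on a static,
strongly connected digraph follows from examining one object, the largest mass
of the execution. The number of steps can be exponential in $n$, even with
out-degrees at most two, while the bound $n^5$ holds on balanced digraphs. We
have not determined the exact order of the worst case on balanced digraphs.

\end{document}
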